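\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Joint convergence rates in data and degree for convex cost bounds\\ in data-driven optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns input-affine polynomial optimal control with a Lipschitz input matrix known only through noise-free samples. Khattabi, Tacchi-B\'enard and Olaru showed that, for costs convex in the input, an infinite-dimensional lower bound tends to the optimal cost as the excitation radius $\epsilon$ of the data vanishes. We extend their theorem to the degree $d$ sum-of-squares bound that is actually computed. Under the usual Archimedean condition and at fixed input conditioning, the constants are independent of the dataset. For calm problems with regularly described constraints, the error is $O(\epsilon+1/d)$. Conversely, suppose that the input matrix is polynomial, that its Lipschitz constant is strictly overestimated, and that an optimal trajectory is interior and nondegenerate. Then the error is at least of order $1/d$ for every dataset, however large, and at least of order $\epsilon$ for $\epsilon$-spaced samples. Under all these hypotheses and quadratic growth, the best error achievable with $N$ samples in dimension $n$ has exact order $1/d+N^{-2/(n+1)}$.
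\end{abstract}

\section{Introduction}

We study the accuracy of convex lower bounds on the optimal cost $V^\star$ of an input-affine system whose input matrix has only been sampled. Such a bound has two sources of error: the samples are finitely many, and the certificate has finite degree. The two interact, since each sample adds a constraint to the set on which positivity has to be certified.

When the model is known, optimal control can be cast as an infinite-dimensional linear program (LP) over subsolutions of the Hamilton-Jacobi-Bellman equation~\cite{Vinter}, and approximated by the moment-sum-of-squares (SoS) hierarchy~\cite{LHPT}. For discounted problems, a doubly logarithmic rate in the degree $d$ was proved in~\cite{KHJ}. It was improved in~\cite{STL} to a logarithmic rate, and to a polynomial one under extra assumptions. For static polynomial optimization, the optimal rates $(\log d)^4/d^2$ and, under a constraint qualification, $d^{-4}$ have been announced in~\cite{Optimal}. In these results the constraints are fixed and the constants depend on them.

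When the model is unknown, a Lipschitz bound turns samples into an uncertainty set~\cite{MN}. Sets of this kind have been used to bound the suboptimality of predictive controllers~\cite{DT}, to bound Hamiltonians~\cite{Strong}, and to approximate regions of attraction~\cite{KTOroa}. The closest work is that of Khattabi, Tacchi-B\'enard and Olaru~\cite{KTO}, who define a best-case LP of value $w^\star_\infty\le V^\star$ and its SoS strengthenings of values $w^\star_d\le w^\star_\infty$. For costs convex in the input, their main result~\cite[Theorem~1]{KTO} gives $w^\star_\infty\to V^\star$ along $(\epsilon,c)$-exciting datasets as $\epsilon\to0$. Its estimate involves the gradient of an unspecified near-optimal subsolution, so it does not by itself give a rate for $V^\star-w_\infty^\star$. The convergence $w^\star_d\to w^\star_\infty$ is shown for each dataset separately, which leaves open how the degree must grow with the data.

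This work answers that question. Under the Archimedean condition, Theorem~\ref{thm:upper} extends both parts of~\cite[Theorem~1]{KTO} to $w^\star_d$, uniformly over datasets with the same $c$. If the problem is calm (for instance, convex in the input with interior optimal trajectories) and its constraints are regularly described, it gives
\[
V^\star-w^\star_d\le C\,(\epsilon+1/d).
\]
Theorem~\ref{thm:lower} shows that neither term can be improved, on any problem with a polynomial input matrix, a strictly overestimated Lipschitz constant and a nondegenerate interior optimal trajectory. On such problems no amount of data closes the gap at fixed degree, even if the model-based hierarchy is exact at degree two. With convexity in the input and quadratic growth as well, Theorem~\ref{thm:design} identifies $1/d+N^{-2/(n+1)}$ as the order of the error for the best $N$ samples.

The upper bound uses the polynomial kernel method~\cite{FF} with SoS kernels, as in~\cite{GKV}, together with the classical ideas of mollified subsolutions~\cite{Krylov} and exact penalties~\cite{Clarke}. The new step is a certificate of fixed degree that handles all data constraints with a single constant. The lower bound combines a Hardy inequality for polynomials with a family of nearly optimal trajectories. The graded sampling in Theorem~\ref{thm:design} is modeled on certified Lipschitz optimization~\cite{BCG}.

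Section~\ref{sec:setting} recalls the problem and its relaxations. Section~\ref{sec:cert} builds the certificates, and Section~\ref{sec:rate} derives the convergence rate. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:design} treats the placement of samples.

\vspace{.2cm}
\noindent{\bf Notation:} $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. We write $[N]\triangleq\{1,\dots,N\}$, $s_+\triangleq\max(s,0)$, and $\nabla$ for the gradient in the state. The letter $C$ denotes positive constants that may change from line to line. They may depend on the control problem, the polynomials describing it, the Lipschitz bound $K$ and the conditioning parameter $c$, but \emph{never on the dataset, $N$, $\epsilon$ or $d$}. The symbol $\asymp$ means equality up to such constants.

\section{Data-driven optimal control}\label{sec:setting}

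As in~\cite{KTO}, we consider
\begin{equation}\label{eq:OCP}
\begin{aligned}
V^\star\triangleq\inf\ &J(x,u)\triangleq\int_0^T\ell(x(t),u(t))\,dt+h(x(T))\\
\text{s.t. }\ &\dot x=f(x)+G(x)u,\quad x(0)=x_0,\quad u(t)\in\cU,\quad x(t)\in\cX,\quad x(T)\in\cX_T .
\end{aligned}
\end{equation}
Here $f,\ell,h$ are polynomials. The compact sets $\cX_T=\{p_T\ge0\}\subset\cX=\{p_\cX\ge0\}\subset\R^n$ are given by vectors of polynomials, and $\cU=\{p_\cU\ge0\}\subset\R^m$ is a compact polytope with $p_\cU$ affine. We put $\bar u\triangleq\max_\cU\|u\|$ and suppose $V^\star<\infty$. A trajectory is \emph{interior} if it stays in the interior of $\cX$ and ends in the interior of $\cX_T$. The next two assumptions hold throughout.

\begin{assumption}\label{ass:data}
The map $G:\cX\to\R^{n\times m}$ is $K$-Lipschitz, with $K>0$ known. The dataset $\cD$ consists of $N\ge1$ exact values of $\dot x$ at points $(x_i,u_i)\in\cX\times(\cU\setminus\{0\})$.
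\end{assumption}

\begin{assumption}\label{ass:arch}
The quadratic modules generated by $p_\cX$ and by $p_T$ each contain $a_0^2-\|x\|^2$ for some $a_0>0$.
\end{assumption}

Assumption~\ref{ass:arch} is the Archimedean condition of Putinar's theorem~\cite{Putinar}, and a redundant ball constraint always enforces it. By the \L ojasiewicz inequality~\cite[Corollary~2.6.7]{BCR}, there is $\gamma\in(0,1]$ such that, on each bounded set,
\begin{equation}\label{eq:loja}
\dist(x,\cX)\le C\max_j\big(-p_{\cX,j}(x)\big)_+^\gamma,\qquad
\dist(x,\cX_T)\le C\max_j\big(-p_{T,j}(x)\big)_+^\gamma .
\end{equation}
The constraints are \emph{regularly described} if $\gamma=1$. This holds for polytopes by Hoffman's bound~\cite{Hoffman}, for balls, and more generally under the Mangasarian-Fromovitz condition.

The data determine $\hat u_i\triangleq u_i/\|u_i\|$ and $\hat y_i\triangleq G(x_i)\hat u_i$, hence the polynomials
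\[
p_i(x,B)\triangleq K^2\|x-x_i\|^2-\|B\hat u_i-\hat y_i\|^2,\qquad i\in[N].
\]
We regard $\xi=(t,x,B,u)$ as a vector of $\R^q$, with $q=1+n+nm+m$. Let $\Xi$ be the set on which the generators $t(T-t),\,p_\cX,\,p_\cU,\,p_1,\dots,p_N$ are nonnegative. The slack of a function $w(t,x)$ is
\[
S_w(\xi)\triangleq\partial_tw(t,x)+\nabla w(t,x)^\top\big(f(x)+Bu\big)+\ell(x,u),
\]
and the best-case LP of~\cite{KTO} is
\begin{equation}\label{eq:LP}
w^\star_\infty\triangleq\sup\big\{w(0,x_0)\ \big|\ w\in\R[t,x],\ S_w\ge0\text{ on }\Xi,\ w(T,\cdot)\le h\text{ on }\cX_T\big\}.
\end{equation}
Its \emph{model-based instance} imposes $S_w\ge0$ only for $B=G(x)$.

Let $\cQ_d(\Xi)$ be the cone of sums $\sum_g\sigma_g\,g$, where $g$ runs over $1$ and the generators, each $\sigma_g$ is SoS, and $\deg(\sigma_gg)\le d$. Define $\cQ_d(\cX_T)$ in the same way from $p_T$. The computed bound is
\begin{equation}\label{eq:SOS}
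w^\star_d\triangleq\sup\big\{w(0,x_0)\ \big|\ S_w\in\cQ_d(\Xi),\ h-w(T,\cdot)\in\cQ_d(\cX_T)\big\},
\end{equation}
over polynomials $w$ of degree at most $d+1-\deg(f+Bu)$. Since $p_i(x,G(x))\ge0$ on $\cX$, integrating $S_w$ along admissible pairs gives $w^\star_d\le w^\star_{d+1}\le w^\star_\infty\le V^\star$.

\begin{definition}
Fix $c>0$. A tuple $(i_1,\dots,i_m)$ is \emph{well conditioned} if the smallest singular value of $\hat U=[\hat u_{i_1},\dots,\hat u_{i_m}]$ is at least $c$. The \emph{excitation radius} $\epsilon_c(x)$ is the minimum of $\max_j\|x-x_{i_j}\|$ over such tuples. The dataset is \emph{$(\epsilon,c)$-exciting}, in the sense of~\cite{KTO}, if $\epsilon_c\le\epsilon$ on $\cX$.
\end{definition}

Until the end of Section~\ref{sec:rate}, $\cD$ contains at least one well conditioned tuple. We set
\[
\beta\triangleq\frac{2K\sqrt m}{c},\qquad
\pi_\cD(x,B)\triangleq\max_{i\in[N]}\big(\|B\hat u_i-\hat y_i\|-K\|x-x_i\|\big)_+ .
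\]
The violation $\pi_\cD$ is $K$-Lipschitz in $x$. The next lemma is~\cite[Lemma~1]{KTO}, with violations allowed.

\begin{lemma}\label{lem:exc}
For all $x\in\cX$ and $B\in\R^{n\times m}$, we have $\|B-G(x)\|\le\beta\,\epsilon_c(x)+\frac{\sqrt m}{c}\,\pi_\cD(x,B)$.
\end{lemma}
\begin{proof}
For a tuple attaining $\epsilon_c(x)$, each of the $m$ columns of $(B-G(x))\hat U$ has norm at most $2K\epsilon_c(x)+\pi_\cD(x,B)$. Moreover $\|\hat U^{-1}\|\le1/c$.
\end{proof}

\section{Certificates of data-independent degree}\label{sec:cert}

\subsection{Local certificates}

We first check that small polynomials can be absorbed in the quadratic module, uniformly in the data.

\begin{lemma}\label{lem:cube}
There are $a\ge\max(1,T)$ and $d_0$, independent of $\cD$, such that $\cX\subset[-a,a]^n$, $\cU\subset[-a,a]^m$, and every $P\in\R[\xi]$ of degree at most $k$ satisfies
\[
2^q(k+1)^q\max_{[-a,a]^q}|P|\ \pm\ P\ \in\ \cQ_{2k+d_0}(\Xi).
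\]
The same holds in $\cQ_{2k+d_0}(\cX_T)$ for $P\in\R[x]$.
\end{lemma}
\begin{proof}
We claim that $a^2-\xi_j^2\in\cQ_{d_0}(\Xi)$ for every coordinate, if $a$ and $d_0$ are large enough. For $x$ this follows from Assumption~\ref{ass:arch}. For $t$, use $T^2-t^2=(T-t)^2+2t(T-t)$. For a coordinate $s$ of $u$, Farkas' lemma writes $a\pm s$ as a nonnegative combination of $1$ and the entries of $p_\cU$, and
\[
2a(a^2-s^2)=(a+s)^2(a-s)+(a-s)^2(a+s).
\]
For $B$, take a well conditioned tuple. The quadratic polynomial
\[
\sum_{j=1}^m\Big(4K^2\|x\|^2+4K^2\|x_{i_j}\|^2+2\|\hat y_{i_j}\|^2-2p_{i_j}(x,B)\Big)-c^2\|B\|_F^2
\]
is everywhere at least $\|B\hat U\|_F^2-c^2\|B\|_F^2\ge0$, so it is SoS. As $\|x_i\|\le a_0$ and $\|\hat y_i\|\le\max_\cX\|G\|$, the claim follows.

By~\cite[Corollary~9]{GKV}, if $P$ has coefficients $P_\alpha$ in the tensor Chebyshev basis, then $\sum_\alpha|P_\alpha|\pm P$ lies in the quadratic module of the $1-\xi_j^2$ truncated at degree $2k$. There are at most $(k+1)^q$ coefficients, each bounded by $2^q\max_{[-1,1]^q}|P|$. Rescaling by $a$ and applying the claim proves the lemma. The case of $\cX_T$ is identical.
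\end{proof}

Let $Z\triangleq[-2a,2a]^q$. For a point $\xi'\in Z$ and a scale $\eta\in(0,1]$, define
\[
\theta_{\xi'}(\xi)\triangleq\eta+\|\xi-\xi'\|^2/\eta .
\]
Write $P\preceq P'$ if $P'-P\in\cQ_{d_1}(\Xi)$, as polynomials in $\xi$ with $\xi'$ held fixed.

\begin{lemma}\label{lem:local}
There are $d_1$ and $C$, independent of $\cD$, $\xi'$ and $\eta$, such that
\begin{enumerate}[i.]
\item $\pm\big(P(\xi)-P(\xi')\big)\preceq C\theta_{\xi'}$ whenever $P$ is $\ell$ or an entry of $f+Bu$, $p_\cX$ or $p_\cU$;
\item $\dist(x',\cX)+\dist(u',\cU)+\pi_\cD(x',B')\preceq C\eta^{\gamma-1}\theta_{\xi'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\theta=\theta_{\xi'}$. For (i), expand $P(\xi)-P(\xi')=\sum_j(\xi_j-\xi'_j)P_j(\xi)$, where the degrees and coefficients of the $P_j$ are bounded uniformly in $\xi'\in Z$. Then $\pm2(\xi_j-\xi_j')P_j\preceq(\xi_j-\xi_j')^2/\eta+\eta P_j^2$, and $P_j^2\preceq C$ by Lemma~\ref{lem:cube}.

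For (ii), let $g$ be an entry of $p_\cX$ or $p_\cU$. Then $-g(\xi')\preceq g(\xi)-g(\xi')\preceq C\theta$. Hence the number $\pi\triangleq\max_g(-g(\xi'))_+$ satisfies $\pi\preceq C\theta$. Hoffman's bound gives $\dist(u',\cU)\le C\pi$, and~\eqref{eq:loja} gives $\dist(x',\cX)\le C\pi^\gamma\le C\eta^{\gamma-1}(\eta+\pi)$. Since $\eta\preceq\theta$ and $\eta^{\gamma-1}\ge1$, this settles the first two terms.

For the third, let $i$ attain the maximum in $\pi_\cD(x',B')$, and put $\alpha=\|B'\hat u_i-\hat y_i\|$ and $r=K\|x'-x_i\|$. If $\alpha-r\le\eta$, then $\pi_\cD(x',B')\preceq\theta$. Otherwise $\alpha>\max(r,\eta)$, and we expand
\[
p_i(x,B)=r^2-\alpha^2+2g_i^\top(\xi-\xi')+K^2\|x-x'\|^2-\|(B-B')\hat u_i\|^2,
\]
where $\|g_i\|\le Kr+\alpha\le(K+1)\alpha$. Completing the square gives $2g_i^\top(\xi-\xi')\preceq\|g_i\|\theta$. Also $\|x-x'\|^2\preceq\eta\theta\preceq\alpha\theta$. As $0\preceq p_i$, we obtain
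\[
\alpha(\alpha-r)\le\alpha^2-r^2\preceq(K^2+K+1)\,\alpha\,\theta .
\]
Dividing by the number $\alpha>0$ gives $\pi_\cD(x',B')\preceq(K^2+K+1)\theta$.
\end{proof}

\subsection{From Lipschitz subsolutions to polynomials}

The local certificates will be averaged against a kernel of Jackson type. Fix $\nu\triangleq2q+4$. For odd $D$, let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and set
\[
\varphi(y)\triangleq\mathsf T_D(y)/y,\qquad \kappa_D(s)\triangleq c_D\,\varphi\big(s/(3a)\big)^\nu,
\]
with $c_D>0$ such that $\int_{-3a}^{3a}\kappa_D=1$. This is a square of degree at most $\nu D$. For a vector $z$ of any length, we put $\kappa_D(z)\triangleq\prod_j\kappa_D(z_j)$.

\begin{lemma}\label{lem:kernel}
With $C$ independent of $D$, we have
\begin{align*}
\kappa_D(s)&\le CD(1+D|s|)^{-\nu}&&\text{for }|s|\le3a,\\
|\kappa_D'(s)|&\le CD^2(1+D|s|)^{1-\nu}&&\text{for }|s|\le a,\\
\kappa_D(s)&\ge D/C&&\text{for }|s|\le1/D.
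\end{align*}
\end{lemma}
\begin{proof}
Since $|\varphi(\sin\omega)|=|\sin D\omega/\sin\omega|$, we have $|\varphi(y)|\le\min(D,1/|y|)$ on $[-1,1]$, and $|\varphi(y)|\ge2D/\pi$ for $|y|\le1/D$. Hence $c_D\asymp D^{1-\nu}$, which gives the first and third bounds. Bernstein's inequality gives $|\varphi'|\le2D^2$ on $[-\frac13,\frac13]$, and the second bound follows.
\end{proof}

\begin{proposition}\label{prop:cert}
There is $d_*$, independent of $\cD$, with the following property. Let $\Omega\triangleq[-2a,2a]^n$ and $A\ge1$. Let $v:[0,T]\times\Omega\to\R$ be $A$-Lipschitz with $|v|\le A$. Suppose that
\begin{equation}\label{eq:approx}
S_v(t,x,B,u)\ge-A\big(\dist(x,\cX)+\pi_\cD(x,B)\big)
\end{equation}
for almost every $(t,x)$, all $B\in[-2a,2a]^{n\times m}$ and all $u\in\cU$. Suppose also that $v(T,\cdot)\le h+A\dist(\cdot,\cX_T)$ on $\Omega$. Then, with $C$ independent of $v$ and $A$,
\[
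w^\star_d\ge v(0,x_0)-CA\,d^{-\gamma}\qquad\forall d\ge d_* .
\]
\end{proposition}
\begin{proof}
\emph{Extension.} Write $\zeta=(t,x)$ and $Y=[-2a,2a]^{1+n}$. Extend $v$ to $Y$ by $v(t,x)=v(\bar t,x)+CA(t-\bar t)$, where $\bar t$ is the point of $[0,T]$ nearest to $t$. For $C$ large enough, $S_v\ge0$ almost everywhere on the part of $Z$ where $t\notin[0,T]$. As $S_v$ is $CA$-Lipschitz in $u$, almost every $\xi'\in Z$ satisfies
\begin{equation}\label{eq:approx2}
S_v(\xi')\ge-CA\big(\dist(x',\cX)+\dist(u',\cU)+\pi_\cD(x',B')\big).
\end{equation}
Take $D$ odd and $\eta=1/D$, and define a polynomial of degree at most $CD$ by
\[
w(\zeta)\triangleq\int_Y\kappa_D(\zeta-\zeta')\,v(\zeta')\,d\zeta' .
\]

\emph{Slack constraint.} For almost every $\xi'\in Z$, freeze the derivatives of $v$ at $\zeta'$ and put
\[
P_{\xi'}(\xi)\triangleq\partial_tv(\zeta')+\nabla v(\zeta')^\top\big(f(x)+Bu\big)+\ell(x,u).
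\]
Since $P_{\xi'}(\xi')=S_v(\xi')$, inequality~\eqref{eq:approx2} and Lemma~\ref{lem:local} give $0\preceq P_{\xi'}+C_1A\eta^{\gamma-1}\theta_{\xi'}$ for a constant $C_1$. In finite dimension, the integral of a function with values in a convex cone belongs to that cone. As $\kappa_D$ is a square, it follows that
\[
F(\xi)\triangleq\int_Z\kappa_D(\xi-\xi')\Big(P_{\xi'}(\xi)+C_1A\eta^{\gamma-1}\theta_{\xi'}(\xi)\Big)d\xi'\ \in\ \cQ_{CD}(\Xi).
\]

We compare $F$ with $S_w$ at a point $\xi\in[-a,a]^q$. The difference $\xi-\xi'$ ranges over a box lying between $[-a,a]^q$ and $[-3a,3a]^q$. By Lemma~\ref{lem:kernel}, the kernel has mass $O(D^{1-\nu})$ between these two cubes. On the faces $\zeta_j'=\pm2a$ we have $|\zeta_j-\zeta_j'|\ge a$, so integration by parts gives
\[
\partial_jw(\zeta)=\int_Y\kappa_D(\zeta-\zeta')\,\partial_jv(\zeta')\,d\zeta'+O(AD^{1-\nu}).
\]
Using $\eta^{\gamma-1}\theta_{\xi'}(\xi)\le CD^2$, we deduce that $|F-S_w-\tau_D|\le CAD^{3-\nu}$ on $[-a,a]^q$, where $\tau_D$ is the number
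\[
\tau_D\triangleq C_1A\eta^{\gamma-1}\Big(\eta+\frac q\eta\int_{-3a}^{3a}s^2\kappa_D(s)\,ds\Big)\le CAD^{-\gamma}.
\]
The polynomial $F-S_w-\tau_D$ has degree at most $CD$, and $q+3-\nu\le-1$. Lemma~\ref{lem:cube} therefore gives $CA/D-(F-S_w-\tau_D)\in\cQ_{CD}(\Xi)$. Adding $F$, we obtain
\begin{equation}\label{eq:c1}
S_w+CAD^{-\gamma}\in\cQ_{CD}(\Xi).
\end{equation}

\emph{Terminal constraint.} For $\zeta'\in Y$ let $\theta'(x)=\eta+\|(T,x)-\zeta'\|^2/\eta$. The proof of Lemma~\ref{lem:local}, applied to $h$ and $p_T$, gives in a fixed truncation of the module of $\cX_T$
\[
h(x')-h(x)\preceq C\theta',\qquad\dist(x',\cX_T)\preceq C\eta^{\gamma-1}\theta'.
\]
Also $|T-t'|\preceq\theta'$, and $v(\zeta')\le h(x')+A\dist(x',\cX_T)+CA|T-t'|$. Hence $0\preceq h(x)-v(\zeta')+CA\eta^{\gamma-1}\theta'(x)$. Multiply by $\kappa_D((T,x)-\zeta')$ and integrate over $Y$. The same tail estimate and Lemma~\ref{lem:cube} yield
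\begin{equation}\label{eq:c2}
h-w(T,\cdot)+CAD^{-\gamma}\in\cQ_{CD}(\cX_T).
\end{equation}

\emph{Conclusion.} By~\eqref{eq:c1} and~\eqref{eq:c2}, the polynomial $w+CAD^{-\gamma}(t-T-1)$ is feasible in~\eqref{eq:SOS} for all $d\ge C_2D$, where $C_2$ is a constant. Lemma~\ref{lem:kernel} gives $|w(0,x_0)-v(0,x_0)|\le CA/D$. Take $d_*=\lceil C_2\rceil$, and let $D$ be the largest odd integer with $C_2D\le d$.
\end{proof}

\section{Convergence rates}\label{sec:rate}

\subsection{Penalized problems}

Proposition~\ref{prop:cert} needs a subsolution defined beyond $\cX$, which we obtain by penalization. Fix bounded Lipschitz functions $\tilde f,\tilde G,\tilde\ell,\tilde h$, defined for all $x\in\R^n$ and $u\in\cU$, that agree with $f,G,\ell,h$ for $x\in\cX$. Put $\delta_\cX\triangleq\min(1,\dist(\cdot,\cX))$, and likewise for $\cX_T$.

A \emph{path} is a pair $(x,u)$, with $x:[0,T]\to\R^n$ absolutely continuous, $x(0)=x_0$, and $u:[0,T]\to\cU$ measurable. Its cost $J$ is computed with $\tilde\ell$ and $\tilde h$, and its residual is
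\[
R(x,u)\triangleq\int_0^T\Big(\|\dot x-\tilde f(x)-\tilde G(x)u\|+\delta_\cX(x)\Big)dt+\delta_{\cX_T}(x(T)).
\]

\begin{definition}
For $\Lambda\ge1$, let $V_\Lambda\le V^\star$ be the infimum of $J+\Lambda R$ over all paths. Problem~\eqref{eq:OCP} is \emph{calm} if $V_\Lambda=V^\star$ for some $\Lambda$.
\end{definition}

This is the exact-penalty form of calmness~\cite{Clarke}, and it does not involve the data. Nor does it depend on the extensions, since two choices differ by at most $C\delta_\cX$.

\begin{lemma}\label{lem:calm}
If $\ell(x,\cdot)$ is convex on $\cU$ for all $x\in\cX$, then $V_\Lambda\to V^\star$ as $\Lambda\to\infty$. If in addition all optimal trajectories are interior, the problem is calm. Both claims remain true if $\ell$ is only Lipschitz.
\end{lemma}
\begin{proof}
For each integer $k\ge1$, choose a path $(x^k,u^k)$ with $J+kR\le V_k+1/k$. Whenever $V_k<V^\star$, also require $J+kR<V^\star$. As $J$ is bounded, the residuals $R_k$ tend to zero. Let $z^k$ solve $\dot z=\tilde f(z)+\tilde G(z)u^k$ from $x_0$. Gr\"onwall's lemma gives
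\[
\max_{[0,T]}\|z^k-x^k\|+|J(z^k,u^k)-J(x^k,u^k)|\le CR_k .
\]
Along a subsequence, $u^k\to u$ weakly in $L^2$ and $z^k\to z$ uniformly. The limit is admissible, because the dynamics are affine in $u$, $\cU$ is convex and $R_k\to0$. By convexity of $\ell(z(t),\cdot)$,
\[
V^\star\le J(z,u)\le\liminf_k J(z^k,u^k)\le\lim_kV_k\le V^\star .
\]
This proves the first claim and shows that $(z,u)$ is optimal. If $z$ is interior, then $(z^k,u^k)$ is admissible for large $k$ in the subsequence. For such $k$ we get $J(x^k,u^k)+kR_k\ge V^\star+(k-C)R_k\ge V^\star$. By the choice of the paths, $V_k=V^\star$.
\end{proof}

\begin{proposition}\label{prop:pen}
Let $r:\R^n\to[0,M]$ be $M$-Lipschitz, with $r\ge\beta\epsilon_c$ on $\cX$. For all $\Lambda\ge1$ and $d\ge d_*$,
\[
w^\star_d\ \ge\ \inf_{\rm paths}\Big\{J+\Lambda R-\Lambda\bar u\int_0^Tr(x(t))\,dt\Big\}-C(1+M)\Lambda\,d^{-\gamma}.
\]
\end{proposition}
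\begin{proof}
For $t<T$, let $v(t,x)$ be the same infimum over paths on $[t,T]$ that start at $x$. With $A=C(1+M)\Lambda$, the running cost of this problem differs from $\Lambda\|\dot x\|$ by at most $A$, and its terminal cost is bounded by $A$. Hence $|v|\le(T+1)A$.

Adding $(1-(s-t)/\varepsilon)_+(x'-x)$ to a path $x(s)$ moves its starting point from $x$ to $x'$, at an extra cost of at most $\Lambda\|x'-x\|+2A\varepsilon$. Letting $\varepsilon\to0$ shows that $v$ is $\Lambda$-Lipschitz in $x$. For $t<t'<T$, standing still gives $v(t,x)\le v(t',x)+A(t'-t)$. Conversely, each path from $(t,x)$ costs at least
\[
\Lambda\|x(t')-x\|-A(t'-t)+v(t',x(t'))\ge v(t',x)-A(t'-t).
\]
So $v$ is $A$-Lipschitz in $t$ and extends to $t=T$. Standing still shows that $v(T,\cdot)\le\tilde h+\Lambda\delta_{\cX_T}$.

At a point of differentiability of $v$, follow the extended dynamics for a short time with a constant input $u\in\cU$. Dynamic programming gives
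\[
\partial_tv+\nabla v^\top\big(\tilde f(x)+\tilde G(x)u\big)+\tilde\ell(x,u)\ge\Lambda\bar u\,r(x)-\Lambda\delta_\cX(x).
\]
On $\Omega$, the polynomials $f,\ell,h$ differ from $\tilde f,\tilde\ell,\tilde h$ by at most $C\dist(x,\cX)$, and $\dist(x,\cX)\le\dist(x,\cX_T)$. Lemma~\ref{lem:exc}, applied at a point of $\cX$ nearest to $x$, gives
\[
\|B-\tilde G(x)\|\le r(x)+C(1+M)\dist(x,\cX)+C\pi_\cD(x,B).
\]
Since $|\nabla v^\top(B-\tilde G(x))u|\le\Lambda\bar u\|B-\tilde G(x)\|$, the terms in $r$ cancel. Thus $v$ satisfies the hypotheses of Proposition~\ref{prop:cert} with constant $C(1+M)\Lambda$.
\end{proof}

\subsection{Finite-degree convergence with exciting datasets}

\begin{theorem}\label{thm:upper}
Let $\cD$ be $(\epsilon,c)$-exciting, let $\epsilon'\triangleq2\epsilon K\sqrt m/c$, and let $d_*\le d\le\infty$.
\begin{enumerate}[i.]
\item Let $v$ be feasible for the model-based instance of~\eqref{eq:LP}, and put $\Phi(v)\triangleq\bar u\max_{[0,T]\times\cX}\|\nabla v\|$. There is $C_v$, independent of $\cD$, $\epsilon$ and $d$, such that
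\[
v(0,x_0)-w^\star_d\le\epsilon'T\,\Phi(v)+C_v\,d^{-\gamma}.
\]
\item For every $\Lambda\ge1$,
\[
0\le V^\star-w^\star_d\le V^\star-V_\Lambda+\Lambda\big(\epsilon'T\bar u+Cd^{-\gamma}\big).
\]
\item If $\ell(x,\cdot)$ is convex on $\cU$ for all $x\in\cX$, then $w^\star_d\to V^\star$ as $(\epsilon,1/d)\to(0,0)$, uniformly over $(\epsilon,c)$-exciting datasets.
\item If the problem is calm, then $V^\star-w^\star_d\le C(\epsilon+d^{-\gamma})$. If its constraints are also regularly described,
\[
V^\star-w^\star_d\le C\,(\epsilon+1/d).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $\epsilon\le\operatorname{diam}\cX$, since $\epsilon_c\le\operatorname{diam}\cX$ on $\cX$. We may also assume $d<\infty$, since $w_\infty^\star\ge w^\star_d$ for all $d$.

For (i), let $\hat v=v+\epsilon'\Phi(v)(t-T)$, as in~\cite{KTO}. For $t\in[0,T]$, $x\in\cX$ and $u\in\cU$, Lemma~\ref{lem:exc} gives
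\[
S_{\hat v}(t,x,B,u)\ge\Phi(v)\big(\epsilon'-\|B-G(x)\|\big)\ge-\tfrac{\sqrt m}{c}\,\Phi(v)\,\pi_\cD(x,B).
\]
On $Z$, the first and last expressions are Lipschitz in $x$, with constants independent of $\cD$. So~\eqref{eq:approx} holds for $\hat v$, with $A$ independent of $\cD$ and $\epsilon$. The terminal hypothesis follows in the same way from $v(T,\cdot)\le h$ on $\cX_T$. Proposition~\ref{prop:cert} now gives (i).

Part (ii) is Proposition~\ref{prop:pen} with $r\equiv\epsilon'$. For (iii), use Lemma~\ref{lem:calm} to choose $\Lambda$ with $V^\star-V_\Lambda$ small, then let $\epsilon$ and $1/d$ tend to zero in (ii). For (iv), choose $\Lambda$ with $V_\Lambda=V^\star$.
\end{proof}

\begin{remark}
Parts (i) and (iii) with $d=\infty$ are~\cite[Theorem~1]{KTO}. In that case Assumption~\ref{ass:arch} is no restriction, because redundant constraints leave~\eqref{eq:LP} unchanged. Parts (ii) and (iv) need neither convexity of $\ell$ nor differentiability of $G$ or of the value function.
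\end{remark}

\section{Lower bounds on the error}\label{sec:lower}

In this section the dataset is arbitrary, and need not be exciting. Given an optimal pair $(x^\star,u^\star)$, let $\Psi(t,x)$ be the cost on $[t,T]$ of applying the open-loop input $u^\star$ from the state $x$. The costate is $\lambda(t)\triangleq\nabla\Psi(t,x^\star(t))$.

\begin{assumption}\label{ass:nondeg}
$G$ is polynomial, and is $K_0$-Lipschitz on $\cX$ with $K_0<K$. There is an optimal pair $(x^\star,u^\star)$ with $x^\star$ interior that is \emph{nondegenerate}, meaning that for some $0\le t_0<t_1<\tau<T$:
\begin{enumerate}[(a)]
\item on $[t_0,t_1]$, the input $u^\star$ stays in a compact subset of the interior of $\cU$, and the system linearized along the pair is controllable;
\item $u^\star$ is continuous at $\tau$, and $u^\star(\tau)$, $\dot x^\star(\tau)$ and $\lambda(\tau)$ are nonzero.
\end{enumerate}
\end{assumption}

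\subsection{Testing subsolutions near the optimal trajectory}

Let Assumption~\ref{ass:nondeg} hold. In a tube around $x^\star$, trajectories driven by $u^\star$ satisfy the constraints, and $\nabla\Psi$ is continuous. The matrix
\[
E\triangleq-\frac{\lambda(\tau)\,u^\star(\tau)^\top}{\|\lambda(\tau)\|\,\|u^\star(\tau)\|}
\]
has norm one. By (b), there are a compact interval $I\subset(t_1,T)$ around $\tau$ and a box $\cB=[-r_0,r_0]^n$, with $0<r_0\le1$, such that for $t\in I$ and $z\in\cB$ the point $x^\star(t)+z$ lies in the tube and
\begin{equation}\label{eq:descent}
\nabla\Psi(t,x^\star(t)+z)^\top Eu^\star(t)\le-1/C,\qquad\dot x^\star(t)^\top\dot x^\star(\tau)\ge1/C .
\end{equation}
Here $\dot x^\star$ stands for $f(x^\star)+G(x^\star)u^\star$. In integrals over $\cB$, functions of $(t,x)$ are evaluated at $x=x^\star(t)+z$. For $\eta>0$ we use the weight $\omega_\eta(z)\triangleq\eta^{-n}(1+\|z\|/\eta)^{-n-3}$.

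\begin{lemma}\label{lem:test}
If $r_0$ is small enough, independently of $\cD$, the following holds. Let $w$ be feasible in~\eqref{eq:LP}, and put $\bar S(t,x)\triangleq S_w(t,x,G(x),u^\star(t))$. Let $\phi_0,\phi_1\ge0$ be Lipschitz on $I\times\cB$, with $\phi_1=0$ on $I\times\partial\cB$ and $\phi_0+\|\nabla_z\phi_1\|\le C\omega_\eta$. If
\begin{equation}\label{eq:test}
\int_\cB\Big(\phi_0\,\bar S+\phi_1\,\nabla w^\top Eu^\star(t)\Big)dz\ge0\qquad\text{for almost every }t\in I,
\end{equation}
then
\[
\int_I\int_\cB\phi_1\,dz\,dt\le C\big(V^\star-w(0,x_0)+\eta^2\big).
\]
\end{lemma}
\begin{proof}
Put $\Delta=V^\star-w(0,x_0)\ge0$ and $e=\Psi-w$. Along a trajectory of the tube driven by $u^\star$,
\begin{equation}\label{eq:e}
e(t,x(t))=\int_t^T\bar S(s,x(s))\,ds+h(x(T))-w(T,x(T)).
\end{equation}
As $\bar S\ge0$, the function $e$ is nonnegative and nonincreasing along such trajectories.

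By controllability, there are bounded inputs $\mathsf u_1,\dots,\mathsf u_n$ supported in $[t_0,t_1]$ with the following property. If $x^\vartheta$ is the trajectory from $x_0$ driven by $u^\vartheta=u^\star+\sum_j\vartheta_j\mathsf u_j$, then $\vartheta\mapsto x^\vartheta(t_1)$ has an invertible derivative at $0$. By (a) and interiority, these pairs are admissible for $\vartheta$ in a small ball. Their cost is smooth in $\vartheta$ and minimal at $0$, hence at most $V^\star+C\|\vartheta\|^2$. Integrating $S_w\ge0$ along $(x^\vartheta,u^\vartheta)$ over $[0,t_1]$ gives
\[
e(t_1,x^\vartheta(t_1))\le J(x^\vartheta,u^\vartheta)-w(0,x_0)\le\Delta+C\|\vartheta\|^2 .
\]
After $t_1$ the input is $u^\star$, so~\eqref{eq:e} yields
\begin{equation}\label{eq:family}
\int_I(\bar S+e)(t,x^\vartheta(t))\,dt\le C\big(\Delta+\|\vartheta\|^2\big).
\end{equation}
On a fixed small ball, the maps $\vartheta\mapsto z=x^\vartheta(t)-x^\star(t)$ are diffeomorphisms that fix the origin and are bi-Lipschitz uniformly in $t\in I$. Thus $\omega_\eta(z)\asymp\omega_\eta(\vartheta)$, and their images contain $\cB$ if $r_0$ is small. Integrate~\eqref{eq:family} against $\omega_\eta(\vartheta)$ and change variables. Since $\int\omega_\eta\le C$ and $\int\|\vartheta\|^2\omega_\eta\le C\eta^2$, we get
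\begin{equation}\label{eq:avg}
\int_I\int_\cB(\bar S+e)\,\omega_\eta\,dz\,dt\le C(\Delta+\eta^2).
\end{equation}
Finally, substitute $\nabla w=\nabla\Psi-\nabla e$ in~\eqref{eq:test}, use~\eqref{eq:descent}, and integrate the term in $\nabla e$ by parts:
\[
\frac1C\int_\cB\phi_1\,dz\le\int_\cB\Big(\phi_0\,\bar S+e\,\nabla_z\phi_1^\top Eu^\star(t)\Big)dz\le C\int_\cB(\bar S+e)\,\omega_\eta\,dz .
\]
Integrating over $I$ and applying~\eqref{eq:avg} concludes.
\end{proof}

\subsection{Limits imposed by the degree and by the data}

The next lemma shows that, away from the endpoints of an interval, a multiplier of degree $d$ cannot concentrate at a scale much finer than $1/d$.

\begin{lemma}\label{lem:hardy}
If $P$ is a univariate SoS of degree at most $2k$, then for every $s_0\in\R$,
\[
\int_{-1}^1(1-s^2)^2P(s)\,ds\le8(k+3)^2\int_{-1}^1(s-s_0)^2P(s)\,ds .
\]
\end{lemma}
\begin{proof}
By linearity, take $P=F^2$. Let $g=(s-s_0)F$, and let $H$ equal $(1-s^2)g$ on $[-1,1]$ and zero elsewhere. Then $H$ is Lipschitz and $H(s_0)=0$. Hardy's inequality gives
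\[
\int_{-1}^1(1-s^2)^2F^2=\int_\R\frac{H^2}{(s-s_0)^2}\le4\int_\R(H')^2\le8\int_{-1}^1(1-s^2)(g')^2+32\int_{-1}^1g^2 .
\]
Expanding $g$ in Legendre polynomials shows that $\int_{-1}^1(1-s^2)(g')^2\le(k+1)(k+2)\int_{-1}^1g^2$. It remains to note that $(k+1)(k+2)+4\le(k+3)^2$.
\end{proof}

Let $\varsigma(\cD)$ be the largest number in $(0,1]$ such that distinct sample locations are at least $\varsigma(\cD)$ apart. Several samples may share a location.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:nondeg}, every dataset $\cD$ of $N$ samples and every $1\le d\le\infty$ satisfy
\[
V^\star-w^\star_d\ \ge\ \frac1C\Big(\frac1d+\varsigma(\cD)+N^{-2/(n+1)}\Big).
\]
\end{theorem}
\begin{proof}
It suffices to bound $\Delta=V^\star-w(0,x_0)$ from below by a multiple of each term, for every feasible $w$.

\emph{The degree.} As $w^\star_d$ is nondecreasing in $d$, we may take $d$ finite, odd and large. Let $w$ be feasible in~\eqref{eq:SOS}, and let $\sigma_i$ be the multiplier of $p_i$. Then
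\begin{equation}\label{eq:mult}
S_w\ge\sum_{i=1}^N\sigma_i\,p_i\qquad\text{on }[0,T]\times\cX\times\R^{n\times m}\times\cU .
\end{equation}
Let $\eta=1/d$ and $\chi(z)=\prod_j(1-z_j^2/r_0^2)$. Let $\kappa_d$ be the kernel of Lemma~\ref{lem:kernel} with $a=1$ and $D=d$. For $t\in I$, $z\in\cB$ and a constant $b\in(0,1]$ to be chosen, we evaluate~\eqref{eq:mult} at
\[
x=x^\star(t)+z,\qquad B=G(x)+b\eta\chi(z)E,\qquad u=u^\star(t).
\]
There $\|B\hat u_i-\hat y_i\|\le K_0\|x-x_i\|+b\eta\chi$. Since $K_0<K$, Young's inequality gives
\[
p_i(x,B)\ge\frac1C\|x-x_i\|^2-Cb^2\eta^2\chi^2\ge\frac1C(z_1-s_i)^2-Cb^2\eta^2\Big(1-\frac{z_1^2}{r_0^2}\Big)^2,
\]
where $s_i$ is the first coordinate of $x_i-x^\star(t)$.

Fix $t$ and $z_2,\dots,z_n$. Since $G$ is polynomial, $P(z_1)\triangleq\kappa_d(z)\,\sigma_i(t,x,B,u)$ is a univariate SoS of degree at most $Cd$. Lemma~\ref{lem:hardy}, rescaled to $[-r_0,r_0]$, and the equality $\eta d=1$ give
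\[
\int_{-r_0}^{r_0}P\,p_i\,dz_1\ge\Big(\frac1C-Cb^2\Big)\int_{-r_0}^{r_0}(z_1-s_i)^2P\,dz_1 .
\]
Fix $b$ so that the bracket is nonnegative. This choice is independent of $i$, $\cD$ and $d$. Integrating over $z_2,\dots,z_n$ and summing over $i$, we get $\int_\cB\kappa_dS_w\,dz\ge0$ from~\eqref{eq:mult}.

At the points considered, $S_w=\bar S+b\eta\chi\nabla w^\top Eu^\star(t)$. So~\eqref{eq:test} holds with $\phi_0=\kappa_d$ and $\phi_1=b\eta\chi\kappa_d$. As $\nu-1\ge n+3$ and $\prod_j(1+d|z_j|)\ge1+d\|z\|$, Lemma~\ref{lem:kernel} gives $\phi_0+\|\nabla_z\phi_1\|\le C\omega_\eta$. It also gives $\int_\cB\phi_1\ge\eta/C$ once $\eta\le r_0/2$. By Lemma~\ref{lem:test}, $\Delta\ge\eta/C-\eta^2$, which is at least $1/(2Cd)$ for large $d$.

\emph{The data.} Now let $w$ be feasible in~\eqref{eq:LP}, and let $0<\eta\le r_0$. Put $\rho(x)=\min(\eta,\min_i\|x-x_i\|)$. For $x\in\cX$, the matrix $B=G(x)+(K-K_0)\rho(x)E$ satisfies $p_i(x,B)\ge0$ for all $i$. Hence~\eqref{eq:test} holds with
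\[
\phi_0=\eta^{-n}(1-\|z\|/\eta)_+,\qquad\phi_1=(K-K_0)\,\rho(x^\star(t)+z)\,\phi_0 .
\]
Since $\rho\le\eta$ and $\rho$ is $1$-Lipschitz, Lemma~\ref{lem:test} applies. Let $\mu$ be the law of $x^\star(t)+z$, where $t$ and $z$ are independent and uniform on $I$ and on $\{\|z\|\le\eta/2\}$. The lemma gives $\int\rho\,d\mu\le C(\Delta+\eta^2)$. For $0<\varrho\le\eta$, let $\mathcal N_\varrho$ be the $\varrho$-neighborhood of the sample locations. Then
\begin{equation}\label{eq:half}
\mu(\mathcal N_\varrho)\le\tfrac12\quad\Longrightarrow\quad\Delta\ge\varrho/C-\eta^2 .
\end{equation}

If $\eta\le\varsigma(\cD)$, a ball of radius $3\eta/2$ contains at most $4^n$ locations, so $\mu(\mathcal N_\varrho)\le(8\varrho/\eta)^n$. Take $\varrho=\eta/16$ and $\eta=b\,\varsigma(\cD)$, with $b$ a small constant. Then~\eqref{eq:half} gives $\Delta\ge\varsigma(\cD)/C$.

By~\eqref{eq:descent}, the times $t\in I$ at which $x^\star(t)$ lies in a given ball of radius $\eta/2$ have measure at most $C\eta$. So $\mu$ has density at most $C\eta^{1-n}$, and $\mu(\mathcal N_\varrho)\le CN\varrho^n\eta^{1-n}$. Take $\eta=bN^{-1/(n+1)}$ and $\varrho=b_1bN^{-2/(n+1)}$, with $b\le r_0$ and $b_1\le1$. Then $\mu(\mathcal N_\varrho)\le Cb_1^n$, which is at most $\frac12$ for a suitable constant $b_1$. By~\eqref{eq:half},
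\[
\Delta\ge\big(b_1b/C-b^2\big)N^{-2/(n+1)},
\]
and the bracket is positive for a small enough constant $b$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Suppose that the problem is calm, that $\gamma=1$, and that Assumption~\ref{ass:nondeg} holds. Let $\cD$ be $(\epsilon,c)$-exciting and $d\ge d_*$. Then $w^\star_\infty-w^\star_d\ge1/(Cd)-C\epsilon$. If $\varsigma(\cD)\ge\epsilon$ or $\epsilon\le1/d$, then
\[
V^\star-w^\star_d\asymp\epsilon+1/d .
\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper}(iv), applied at degree $\infty$ for the first claim and at degree $d$ for the second.
\end{proof}

\begin{remark}\label{rem:even}
Under Assumption~\ref{ass:nondeg}, $\cU$ contains $m$ linearly independent inputs, which are well conditioned for some $c>0$. For $\epsilon\le1$, sampling them at each point of a maximal $\epsilon$-separated subset of $\cX$ gives an $(\epsilon,c)$-exciting dataset with $\varsigma(\cD)\ge\epsilon$. Letting $\epsilon\to0$ in Corollary~\ref{cor:sharp} then shows that, under its hypotheses, no rate $o(1/d)$ for $w^\star_\infty-w^\star_d$ holds uniformly in the data. This contrasts with the faster rates for fixed constraints in~\cite{Optimal}.
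\end{remark}

\section{Optimal data location}\label{sec:design}

The evenly spaced datasets of Remark~\ref{rem:even} have $\epsilon\asymp N^{-1/n}$. The experiments in~\cite{KTO} suggest that samples are more useful near optimal trajectories. The next result quantifies the possible gain.

\begin{theorem}\label{thm:design}
Suppose that Assumption~\ref{ass:nondeg} holds, that $\gamma=1$, and that $\ell(x,\cdot)$ is convex on $\cU$ for all $x\in\cX$. Suppose also that, for some $\alpha>0$, all admissible pairs satisfy the quadratic growth condition
\[
J(x,u)\ge V^\star+2\alpha\int_0^T\|x(t)-x^\star(t)\|^2dt .
\]
Then, for all sufficiently large $N$ and $d$, including $d=\infty$,
\[
\inf_{|\cD|\le N}\big(V^\star-w^\star_d\big)\asymp\frac1d+N^{-2/(n+1)} .
\]
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, fix $m$ inputs and $c$ as in Remark~\ref{rem:even}, and let
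\[
\psi(x)=\min\big(1,\dist(x,x^\star([0,T]))^2\big).
\]
By quadratic growth, the problem with running cost $\ell-\alpha\psi$ has value $V^\star$, and $x^\star$ is its only optimal trajectory. Lemma~\ref{lem:calm} provides $\Lambda\ge1$ such that $J+\Lambda R-\alpha\int_0^T\psi(x)\,dt\ge V^\star$ on all paths.

Put $b=\alpha/(\Lambda\bar u\beta)$ and let $\delta\in(0,1]$. If a dataset satisfies
\begin{equation}\label{eq:graded}
\epsilon_c\le b\,(\psi+\delta)\qquad\text{on }\cX,
\end{equation}
then Proposition~\ref{prop:pen} with $r=\beta b(\psi+\delta)$ gives $V^\star-w^\star_d\le\alpha T\delta+C/d$ for $d\ge d_*$.

To build such a dataset, let $s_j=2^j\sqrt\delta$ for $j=0,1,\dots$, stopping at the first $j$ with $s_j\ge1$. Let $\cX_j=\{x\in\cX\mid\psi(x)\le s_j^2\}$, so that the last of these sets is $\cX$. For each $j$, sample the $m$ inputs at every point of a maximal $(bs_j^2/4)$-separated subset of $\cX_j$. Given $x\in\cX$, the least $j$ with $x\in\cX_j$ satisfies $s_j^2/4\le\psi(x)+\delta$. Hence~\eqref{eq:graded} holds.

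Since $x^\star$ is Lipschitz, $\cX$ is bounded and $s_j\le2$, the set $\cX_j$ is covered by at most $C/s_j$ balls of radius $2s_j$. Each contains at most $Cs_j^{-n}$ of the points chosen at level $j$. The number of samples is therefore at most
\[
C\sum_js_j^{-n-1}\le C\delta^{-(n+1)/2}.
\]
Taking $\delta$ to be a large constant multiple of $N^{-2/(n+1)}$ concludes.
\end{proof}

\begin{remark}
The hypotheses of Theorem~\ref{thm:design} and Corollary~\ref{cor:sharp} can be met in every dimension. Take $m=n$, $f=0$, $G$ the identity matrix, $K=T=1$, $x_0=0$, $\cU=[-2,2]^n$ and $p_\cX=p_T=9-\|x\|^2$. Let $\ell=\|u\|^2$ and $h=-2\mathsf e^\top x$, with $\mathsf e$ the first basis vector. Then $J=\int_0^1\|u-\mathsf e\|^2dt-1$, so $u^\star=\mathsf e$, $\lambda=-2\mathsf e$, and quadratic growth holds with $2\alpha=1$.

Here the model-based hierarchy is exact at degree two, because $v=t-1-2\mathsf e^\top x$ has slack $\|u-\mathsf e\|^2$ and $v(0,0)=V^\star$. Yet the data-driven error is at least $1/(Cd)$ for every dataset.
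\end{remark}

\section{Conclusion}

For costs convex in the input and under the Archimedean condition, the best-case bounds of~\cite{KTO} converge jointly in the excitation radius and the relaxation degree, uniformly over datasets of fixed conditioning. For calm problems with regularly described constraints, the error is $O(\epsilon+1/d)$. If Assumption~\ref{ass:nondeg} also holds, this order is exact for evenly spaced samples. A degree of order $1/\epsilon$ is then necessary and sufficient to reach an error of order $\epsilon$.

Some questions remain. Calmness can fail when state constraints are active, in which case Theorem~\ref{thm:upper}(ii) gives a rate only through the decay of $V^\star-V_\Lambda$. The lower bound in $d$ is proved only for polynomial $G$. Finally, the dataset of Theorem~\ref{thm:design} is built from the optimal trajectory, so it is a benchmark for sampling rules rather than an algorithm. Whether the slack-based selection of~\cite{KTO} attains it is open.

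\end{document}
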